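# The Lasso Is a Universal Explainer

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask what form the best short explanation of a data generating process takes when explanations are judged by the payoffs they guarantee. If the covariate distribution is known and outcomes have bounded second moments, the answer is a sparse regression. Any explainer with $B$-bit reports can be replaced by a lasso with $O(B\log^8(1/\varepsilon))$-bit reports that is as precise about every policy, up to a small constant factor and an additive $\varepsilon$. Nothing is assumed about the original explainer, the number of covariates, or the sparsity of the truth. Ordinary least squares can require exponentially longer reports. We also determine which policies a neural network trained with weight decay identifies, and for which decision makers.

**JEL classification:** C50, D81

**Keywords:** explanations, robust decisions, lasso, neural networks, metric entropy

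## 1 Introduction

An agency that cannot grasp how a program's effects vary across a population, or how an AI system behaves across prompts, has to act on a summary. Regressions, decision trees, distilled networks and lists of examples all compete for this role. Is one of these formats the right one, or does each problem call for its own?

Yang, Yoder and Zentefis (2026), henceforth YYZ, provide a language for this question. An *explainer* maps the data generating process (DGP) to a report. A decision maker (DM) values a policy by its lowest payoff among the DGPs that would produce the same report. A report is thus judged by what it excludes, and it need not resemble the truth. YYZ work out what several familiar explainers guarantee. Ordinary least squares (OLS), for instance, guarantees payoffs for the policies spanned by its regressors and for no others. This leaves open how much better an arbitrary explainer of the same size could do, and what such an explainer would look like.

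We answer these questions for a DM who cares about her average payoff. The *length* of an explainer is the number of bits in its report. Its *gap* for a policy is the most by which the guaranteed payoff can fall short of the true one. We fix the covariate distribution and normalize the second moment of outcomes.

Our main result is that one format suffices (Theorem 1). Take any explainer of length $B$. There is a lasso regression of length $O(B\log^8(1/\varepsilon))$ whose fitted model predicts the payoff of every policy, under every DGP, with an error barely larger than that policy's original gap plus $\varepsilon$. One regression serves all policies at once. The DM reads it in the ordinary way, by computing payoffs as though the fitted model were true. Consequently, on every menu of policies, the lasso attains any polynomial rate of convergence that any explainers attain, up to logarithms (Corollary 1).

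The penalty is essential. For eligibility checklists based on $K$ criteria, a lasso of length $O(K^3)$ reaches a precision for which OLS, or any other explainer that is affine in outcomes, needs more than $2^{K-1}$ real numbers (Proposition 2).

We then take up a question that YYZ pose in their conclusion: which policies does a fitted neural network identify, and for whom? For networks with one trained layer of units and weight decay, the identified policies are exactly those of finite Barron norm, at every width (Theorem 2). A single ReLU unit identifies every smooth policy. But no least-squares fit helps a DM with ambiguity about the underlying state (Proposition 3). Ambiguity about the covariate distribution alone can be accommodated (Corollary 2).

**Outline** Section 2 gives the setting. Section 3 treats utilitarian DMs and Section 4 treats ambiguity aversion. Section 5 discusses the scope of the results, Section 6 reviews related work, and Section 7 concludes. Proofs follow the references.

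## 2 Setting

**Data Generating Processes** We use the model of YYZ, with the underlying state $\omega$ drawn from the uniform distribution $\mu_0$ on $[0,1]$. There is a set $A$ of $M\ge2$ actions and a compact convex set $\mathcal X\subset\mathbb R^K$ of covariates. A DGP is a pair $f=(X,Y)$, where $X:[0,1]\to\mathcal X$ is continuous and onto and $Y:[0,1]\to\mathbb R^M$ is bounded and Borel. The set of all DGPs is $F$. We write $|\cdot|$ for the Euclidean norm of outcomes and parameters.

**Policies and Payoffs** A policy is a Borel map $\pi:\mathcal X\to\Delta(A)$. Policies lie in the space $H$ of bounded Borel maps from $\mathcal X$ to $\mathbb R^M$. For $h\in H$, the utilitarian payoff is
$$U(f,h):=\mathbb E[h(X)\cdot Y].$$

**Explainers** An explainer $\Gamma$ is any map from DGPs to reports. The *guarantee* for $\pi$ after report $\phi$ is $\inf_{f\in\Gamma^{-1}(\phi)}U(f,\pi)$. A report *identifies* $\pi$ if this guarantee is finite, and $\Gamma$ identifies $\pi$ if all its reports do.

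**Example 1 (Eligibility Checklists).** Covariates are uniform on $[0,1]^K$, and an applicant meets criterion $i$ if $x_i>1/2$. The two actions are to enroll and to reject. For $S\subseteq\{1,\dots,K\}$ and $0\le k\le K$, the *checklist* $\pi_{S,k}$ enrolls those who meet at least $k$ of the criteria in $S$.

### 2.1 Length and Precision

Fix a covariate process $X$, and let $F_1$ be the set of DGPs $(X,Y)$ with $\mathbb E|Y|^2\le1$. When working on $F_1$, we give $H$ the inner product $\langle g,h\rangle:=\mathbb E[g(X)\cdot h(X)]$ and identify functions that agree almost surely. Every policy then has $\|\pi\|\le1$. The regression function $m_f(x):=\mathbb E[Y\mid X=x]$ satisfies $\|m_f\|\le1$ and $U(f,h)=\langle h,m_f\rangle$.

The *length* of an explainer on $F_1$ is $\log_2$ of the number of its possible reports. Its *gap* at $h\in H$ is
$$W_\Gamma(h):=\sup\{U(f,h)-U(f',h):\ f,f'\in F_1,\ \Gamma(f)=\Gamma(f')\}.$$
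The gap is the largest difference between a policy's true payoff and its guarantee. It is also the worst-case regret of a cautious DM who chooses between that policy and a sure payoff that the explainer does not know.

**Lasso Explainers** A lasso explainer (Tibshirani 1996) is specified by *controls* $e_1,\dots,e_D\in H$, *candidates* $u_1,\dots,u_p\in H$, a penalty $\lambda>0$, and a positive step size for each coefficient. It reports coefficients $(\alpha,\beta)$ that minimize
$$\frac12\,\mathbb E|Y-\psi(X)|^2+\lambda\sum_i|\beta_i|,\qquad \psi=\sum_l\alpha_le_l+\sum_i\beta_iu_i, \tag{1}$$
with each coefficient an integer multiple of its step size. Ties are broken arbitrarily. We write $\psi_f$ for the fitted model. The specification is fixed in advance and does not depend on the DGP.

### 2.2 Discussion

YYZ measure a report by its dimension. That will not do for a comparison with all explainers, since one real number can encode arbitrarily many. Counting bits closes this loophole, and it charges a sparse regression for naming the regressors that it selects. A report of $d$ numbers with $b$ bits each has length at most $db$.

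Finitely many reports can yield finite gaps only if the scale of outcomes is limited. We limit their second moment. Knowledge of the covariate distribution plays the part that the Gram matrix plays in YYZ: it lets the DM compute payoffs from a fitted model.

## 3 Utilitarian Decision Problems

### 3.1 The Lasso

Throughout, $c$ denotes a universal constant whose value may change between occurrences.

**Theorem 1 (The Lasso Is Universal).** *Let $\Gamma$ be any explainer on $F_1$ of length at most $B\in\{1,2,\dots\}$. Let $\varepsilon\in(0,1/4]$ and $\eta\in(0,1]$. There is a lasso explainer of length at most*
$$c\,B\,\eta^{-2}\log^8(1/\varepsilon)$$
*such that, for every $f\in F_1$ and every $h\in H$,*
$$\big|U(f,h)-\langle h,\psi_f\rangle\big|\le(1+\eta)\,W_\Gamma(h)+\varepsilon\|h\|. \tag{2}$$
*The bound on its length also bounds the number of nonzero coefficients in each report.*

The original explainer may partition $F_1$ in any way at all. The bound does not depend on $K$, $M$ or the covariate distribution. Nor need the lasso fit well: it may account for almost none of the variance in outcomes.

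**Corollary 1 (Guarantees and Rates).**

*(i) Under the lasso of Theorem 1, the guarantee for any policy $\pi$ at any $f\in F_1$ is at least $U(f,\pi)-2(1+\eta)W_\Gamma(\pi)-2\varepsilon$.*

*(ii) Let $\Pi$ be any set of policies and let $a>0$. If explainers of length $B$ can achieve gap $O(B^{-a})$ uniformly on $\Pi$, then lasso explainers of length $B$ can achieve gap $O(B^{-a}\log^{8a}B)$ uniformly on $\Pi$.*

The proof of Theorem 1 has two parts. The first treats the lasso's residual as a DGP in its own right and asks what $\Gamma$ would say about it. Each of the $2^B$ reports has a near-maximin response within a suitably normalized subset of $H$. Call these responses *tests*. If the residual is nearly orthogonal to every test, then the report on the residual guarantees almost nothing to any element of that subset. The payoff of $h$ under the residual is therefore at most about $W_\Gamma(h)$. That payoff is exactly the lasso's prediction error.

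Using the tests themselves as candidates achieves this near-orthogonality, but gives only the length bound $O(B/\varepsilon^2)$. This would degrade a rate $B^{-a}$ to $B^{-a/(1+2a)}$. The second part of the proof removes the loss by finding better regressors. Write $N(S,t)$ for the least number of closed balls of radius $t$, centered in $S$, that cover $S$.

**Proposition 1.** *Let $J,n\ge1$ be integers. Let $\mathcal C\subset\mathbb R^d$ be compact, convex and symmetric about the origin. Suppose that its elements have norm at most $2^J$ and that $\log N(\mathcal C,1)\le n$. Then there is a subspace $L$ of dimension at most $12J^2n$ such that the orthogonal projection $P$ onto $L^\perp$ satisfies*
$$\log N(P\mathcal C,t)\le cJ^4n/t^2\qquad\text{for } t=1,2,4,\dots,2^J. \tag{3}$$

We apply this to the symmetric convex hull of the tests. A basis of $L$ supplies the controls, and differences between nearby points of $P\mathcal C$ supply the candidates. Intuitively, the lasso takes roughly $t^2$ steps along candidates of norm $t$. By (3), naming one such candidate costs roughly $n/t^2$ bits. Every scale therefore costs about the same, and there are only logarithmically many scales.

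**Remark (Optimization).** The proof uses only two properties of the reported coefficients: they do at least as well as zero in (1), and no single step in one coefficient improves them. The theorem therefore holds for every endpoint of coordinate descent started at zero.

**Remark (Unknown Covariate Distributions).** Suppose that the true covariate distribution has an unknown bounded density $\rho$ relative to the one defining $\langle\cdot,\cdot\rangle$, and that $\|\rho m_f\|\le1$. Then $U(f,h)=\langle h,\rho m_f\rangle$. Replace the squared-error term in (1) by $\frac12\|\psi\|^2-\mathbb E[\psi(X)\cdot Y]$. This amounts to running the same lasso on $\rho m_f$, so (2) and the length bound continue to hold.

### 3.2 Affine Explainers

An explainer is *affine* if $Y\mapsto\Gamma(X,Y)-\Gamma(X,0)$ is linear. Means and OLS are affine, with or without a reported Gram matrix. No analogue of Theorem 1 holds for them, even if they may report real numbers exactly.

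**Proposition 2 (Affine Explainers Can Be Exponentially Larger).** *In Example 1, a lasso explainer of length $O(K^3)$ has gap at most $1/(3K)$ for every checklist. Any affine explainer with values in $\mathbb R^d$ and the same property has $d>2^{K-1}$.*

The lasso's advantage comes from its zeros. An omitted candidate tells the DM that the residual is nearly uncorrelated with it. An OLS report carries no comparable information about the regressors that it leaves out.

### 3.3 Neural Networks

We now return to the unrestricted set $F$, where neither the covariate distribution nor the scale of outcomes is known.

Let $\mathcal G=-\mathcal G$ be a nonempty set of continuous *units* $g:\mathcal X\to\mathbb R^M$ that is compact in the uniform norm, with $|g(x)|\le1$ throughout. The *network explainer* of width $n$ and penalty $\lambda>0$ minimizes
$$\frac12\,\mathbb E|Y-\psi(X)|^2+\lambda\sum_{i=1}^n\beta_i,\qquad\psi=\sum_{i=1}^n\beta_ig_i,$$
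over $\beta_i\ge0$ and $g_i\in\mathcal G$. It reports the pairs $(\beta_i,g_i)$ with $\beta_i>0$.

The leading case has ReLU units $v\max\{0,w\cdot x+b\}$, with $v$ and $(w,b)$ ranging over Euclidean balls about the origin. The penalty is then equivalent to weight decay (Neyshabur, Tomioka and Srebro 2015).

Let $\overline{\mathcal G}$ be the uniformly closed convex hull of $\mathcal G$. The *Barron norm* of $h$ is $\|h\|_{\mathcal G}:=\inf\{t>0:h\in t\overline{\mathcal G}\}$, with $\inf\emptyset=\infty$.

**Theorem 2 (Networks Identify Exactly the Barron Policies).** *For every $n\ge1$ and $\lambda>0$, the network explainer on $F$ identifies $\pi$ if and only if $\|\pi\|_{\mathcal G}<\infty$. In that case, the network $\psi$ fitted to any $f\in F$ satisfies*
$$\big|U(f,\pi)-\mathbb E[\pi(X)\cdot\psi(X)]\big|\le\Big(\lambda+2\min_{i\le n}\beta_i\Big)\|\pi\|_{\mathcal G},\qquad \min_{i\le n}\beta_i\le\frac{\mathbb E|Y|^2}{4\lambda n}. \tag{4}$$

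Smooth functions have finite Barron norm for ReLU units (Bach 2017). One fitted unit thus identifies every policy that polynomial regressions of any degree identify.

Width affects the strength of the guarantee. If $\mathbb E|Y|^2\le1$ and $\lambda=1/\sqrt{2n}$, the error in (4) is at most $\sqrt{2/n}\,\|\pi\|_{\mathcal G}$. The DM need not know the scale of outcomes to use (4), since she can read the smallest weight off the report.

## 4 Ambiguity Aversion

In YYZ, an ambiguity-averse DM has a set $\mathcal M$ of priors over $\omega$. Her payoff is $\inf_{\mu\in\mathcal M}\mathbb E_\mu[\pi(X)\cdot Y]$, and identification is defined using this payoff. YYZ prove that affine explainers are useless once $\mathcal M$ has sufficiently high dimension, and observe that networks escape their argument.

Call an explainer *regression-based* if its report depends only on the distribution of $X$ and on $m_f$. This covers OLS, the lasso, and networks of any architecture fitted by penalized least squares, provided that ties are broken using only those two objects.

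**Proposition 3 (Least Squares Fails Under Ambiguity About States).** *If $\mathcal M$ contains any prior other than $\mu_0$, then no report of a regression-based explainer on $F$ identifies any policy.*

A different prior can load on variation in outcomes that the covariates do not reveal, and no regression records that variation. The difficulty disappears if priors differ only in how they weight covariates. Let $\mathcal R$ be a nonempty set of bounded Borel functions $\rho\ge0$ with $\mathbb E\rho(X)=1$ and $\mathbb E\rho(X)^2\le\kappa^2$. Applying (2) to each $h=\rho\pi$ gives the following.

**Corollary 2 (Ambiguity About Covariates).** *The lasso of Theorem 1 satisfies, for every such $\mathcal R$, every policy $\pi$ and every $f\in F_1$,*
$$\Big|\inf_{\rho\in\mathcal R}U(f,\rho\pi)-\inf_{\rho\in\mathcal R}\langle\rho\pi,\psi_f\rangle\Big|\le(1+\eta)\sup_{\rho\in\mathcal R}W_\Gamma(\rho\pi)+\kappa\varepsilon.$$

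The dimension of $\mathcal R$ plays no role, and the lasso does not depend on $\mathcal R$.

## 5 Discussion

Treating explanations as information admits far more of them than treating them as approximations. Theorem 1 shows that the extra freedom buys little. Any partition of the DGPs can be replaced, at a small cost, by a penalized least-squares fit whose payoff predictions can be taken at face value. The design problem reduces to choosing regressors, and the right regressors come from the policies under consideration. Indeed, if only a menu $\Pi$ matters, running the proof with tests in its linear span yields regressors in that span.

The result has limits. The gap measures precision about a policy after every report, which suits an analyst who does not know the DM's costs or constraints. An analyst who knows her problem exactly can simply recommend a policy or certify its worst-case payoff, and we do not claim that the lasso is as short as such a report.

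Also, the list of candidates can be exponentially long in $B$, and we give no efficient way to construct it. The exponent 8 has not been optimized. All our results concern population fits, without sampling error.

## 6 Related Literature

The framework and the question about networks are due to YYZ. Economic models are more often evaluated by fit (Fudenberg, Kleinberg, Liang and Mullainathan 2022), an approach that Cueva (2026) relates to description length. Kiyani, Hassani, Pappas and Roth (2025) derive maximin responses to forecasts that satisfy given moment conditions, including some implied by squared-loss training. They take the forecast's guarantees as given, whereas we compare against all reports of a given length.

A residual that is nearly orthogonal to a class of tests is called *multiaccurate* (Hébert-Johnson, Kim, Reingold and Rothblum 2018). The standard construction uses $O(\varepsilon^{-2})$ tests (Trevisan, Tulsiani and Vadhan 2009), which corresponds to the bound $O(B/\varepsilon^2)$ in Section 3.1. Hu, Peale and Reingold (2022) characterize the sample complexity of multiaccuracy by covering numbers, up to powers of $1/\varepsilon$. Theorem 1 attains the optimal description length for every class with only logarithmic overhead. The use of reweighted tests in Corollary 2 follows Kim, Kern, Goldwasser, Kreuter and Reingold (2022).

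Błasiok, Gopalan, Hu, Kalai and Nakkiran (2024) show that loss-minimizing networks have the stronger property of multicalibration at all but a bounded number of sizes. Theorem 2 holds at every width and includes a converse. Its upper bound is a finite-width form of the optimality condition for convex networks (Bach 2017). The dimension count in Proposition 2 follows Barron (1993).

The closest mathematical work concerns metric entropy. In our terms, the duality theorem of Artstein, Milman and Szarek (2004) determines how long the best explanation must be. It does not say that the explanation can be obtained by fitting a regression. Donoho (1993) shows that thresholding compresses optimally when the class has an unconditional basis, a symmetry that we do not assume.

Proposition 1 is a relative of the mean-width estimate of Milman and Szarek (2000) and of the Milman–Pisier estimates (Pisier 1989, Chapter 9). We prove it directly, using Pisier's argument for $K$-convexity (Pisier 1989, Chapter 2) and Maurey's sampling method (Pisier 1981). The proof of Theorem 1 also borrows the iteration of Tomczak-Jaegermann (1987) and the chaining of Dudley (1967). Its reduction to finitely many tests is in the spirit of Yatracos (1985).

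## 7 Conclusion

For a DM who cares about average payoffs, no explanatory format is much more concise than a lasso with well-chosen regressors, while unpenalized regression can be exponentially less concise. Networks share the source of the lasso's advantage: a fitted model is informative about the terms that it omits.

We have not determined the smallest overhead possible in Theorem 1. Nor have we settled whether the theorem holds against explainers that only need to handle uniformly bounded outcomes, or when nothing is known about the covariate distribution.

## Proofs

Let $Z$ be a standard Gaussian vector in $\mathbb R^d$. For a random vector $\xi$, write $\|\xi\|_{L^2}:=(\mathbb E\|\xi\|^2)^{1/2}$. For finite $S\subset\mathbb R^d$, let $\gamma(S):=\mathbb E\max_{v\in S}\langle v,Z\rangle$. We use four standard facts. For the first three, see Pisier (1989).

**(G1)** For a linear map $R$, $\gamma(RS)\le\|R\|_{\rm op}\,\gamma(S)$.

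**(G2)** Sudakov's inequality: $t^2\log N(S,t)\le c\,\gamma(S)^2$ for all $t>0$.

**(G3)** A bounded Borel map $k:\mathbb R^d\to\mathbb R^d$ has an orthogonal Hermite expansion $k=\sum_{j\ge0}k_j$, with $k_1(z)=\mathbb E[k(Z)Z^\top]z$. For $|\rho|<1$, the function $k^\rho(z):=\mathbb E\,k(\rho z+\sqrt{1-\rho^2}Z)$ has expansion $\sum_j\rho^jk_j$.

**(G4)** If $\xi$ takes values in a fixed set of at most $e^b$ points, and depends on $Z$ in any way, then
$$\mathbb E\big[\langle\xi,Z\rangle-\tfrac12\|\xi\|^2\big]\le b,\qquad \mathbb E\langle\xi,Z\rangle\le\sqrt{2b}\,\|\xi\|_{L^2}.$$
The first inequality follows from Jensen's inequality, since $\mathbb E\exp(\langle v,Z\rangle-\|v\|^2/2)=1$ for each possible value $v$. The second follows by applying the first to multiples of $\xi$.

**Lemma 1.** *Let $J\ge1$ be an integer, and let $S=-S\subset\mathbb R^d$ be finite, with elements of norm at most $2^J$. Let $k:\mathbb R^d\to\operatorname{conv}S$ be Borel and put $G:=\mathbb E[k(Z)Z^\top]$. There is a Borel map $g:\mathbb R^d\to2J\operatorname{conv}S$ with*
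$$\mathbb E[g(Z)Z^\top]=G,\qquad\|g(Z)-GZ\|_{L^2}\le J.$$

*Proof.* Bernstein's inequality gives $|p'(0)|\le2J\max_{[-1/2,1/2]}|p|$ for real polynomials $p$ of degree at most $J$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma$ on $[-1/2,1/2]$, of total variation at most $2J$, with $\int p\,d\sigma=p'(0)$ for these polynomials.

Set $g:=\int k^\rho\,d\sigma(\rho)$. Its values lie in $2J\operatorname{conv}S$, since $\operatorname{conv}S$ is compact, convex and symmetric. By (G3),
$$g=k_1+\sum_{j>J}\Big(\int\rho^j\,d\sigma\Big)k_j.$$
Each coefficient in the sum is at most $J2^{-J}$ in absolute value, and $\|k(Z)\|_{L^2}\le2^J$. Both claims follow from orthogonality. ∎

**Lemma 2.** *Let $\mathcal C,J,n$ be as in Proposition 1. Let $S=-S\subset\mathcal C$ be finite and nonempty, with elements of norm at most $t$, where $t>0$. Suppose that $\log|S|\le b$, where $0<b\le2n$. There is a subspace $L$ of dimension at most $6n$ such that*
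$$\gamma(P_{L^\perp}S)\le cJ\big(\sqrt n+(nt^2b)^{1/4}\big).$$

*Proof.* We may assume $d>3n$, since otherwise $L=\mathbb R^d$ works. Let $\mathcal D$ be the convex set of matrices $\mathbb E[k(Z)Z^\top]$, where $k:\mathbb R^d\to\operatorname{conv}S$ is Borel. Steps 1 and 2 show that the singular values $s_1\ge s_2\ge\cdots$ of every $G\in\mathcal D$ satisfy
$$\tau:=\sum_{i>3n}s_i\le\Lambda,\qquad\text{where }\Lambda:=cJ\big(\sqrt n+(nt^2b)^{1/4}\big). \tag{5}$$

Replacing $k(z)$ by $k(Oz)$, with $O$ orthogonal, replaces $G$ by $GO$. By polar decomposition, we may therefore take $G$ to be symmetric and positive semidefinite when proving (5). Let $V$ be spanned by its top $3n$ eigenvectors, and let $g$ be given by Lemma 1. Since $\log N(\mathcal C,1)\le n$, there is a Borel rounding map $a$ on $2J\mathcal C$ that takes at most $e^n$ values and satisfies $\|a(v)-v\|\le2J$.

*Step 1: $s_{3n}\le3J/\sqrt n$.* Suppose $s_{3n}>0$, and put $\xi:=(G|_V)^{-1}P_V\,a(g(Z))$. Since $\|GZ-a(g(Z))\|_{L^2}\le3J$, (G4) gives
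$$\frac{9J^2}{s_{3n}^2}\ge\mathbb E\|P_VZ-\xi\|^2=3n-2\,\mathbb E\big[\langle\xi,Z\rangle-\tfrac12\|\xi\|^2\big]\ge n.$$
Writing $P:=I-P_V$, we obtain
$$\|PGZ\|_{L^2}^2=\sum_{i>3n}s_i^2\le3J\tau/\sqrt n. \tag{6}$$

*Step 2: Sampling.* Write $g(Z)$ measurably as a convex combination of the points of $2JS$. Conditional on $Z$, draw $q$ independent points with these weights, and let $\bar g$ be their average. Then $\bar g$ lies in $2J\mathcal C$, takes at most $e^{qb}$ values, and satisfies
$$\mathbb E[\bar gZ^\top]=G,\qquad\|\bar g-g(Z)\|_{L^2}\le2Jt/\sqrt q.$$
Hence
$$\tau=\operatorname{tr}(PG)=\mathbb E\langle Pa(\bar g),Z\rangle+\mathbb E\langle P(\bar g-a(\bar g)),Z\rangle.$$

The vector $Pa(\bar g)$ takes at most $e^n$ values. By the triangle inequality, its $L^2$ norm is at most $3J+2Jt/\sqrt q+\|PGZ\|_{L^2}$. The vector $P(\bar g-a(\bar g))$ takes at most $e^{qb}$ values and has norm at most $2J$. By (G4) and (6),
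$$\tau\le\sqrt{2n}\,\big(3J+2Jt/\sqrt q\big)+\sqrt{6J\sqrt n\,\tau}+2J\sqrt{2qb}.$$
The middle term is at most $\tau/2+3J\sqrt n$. Choose $q:=\lceil t\sqrt{n/b}\,\rceil$. Then $t\sqrt{n/q}\le(nt^2b)^{1/4}$ and $qb\le(nt^2b)^{1/2}+2n$. This proves (5).

*Step 3: Choosing one subspace.* Let $\mathcal Q$ be the compact convex set of symmetric matrices with $0\preceq Q\preceq I$ and $\operatorname{tr}Q\le3n$. Choosing $k$ pointwise shows that
$$\gamma((I-Q)S)=\sup_{G\in\mathcal D}\operatorname{tr}((I-Q)G).$$
For a given $G\in\mathcal D$, let $Q$ project onto its top $3n$ left singular vectors. The trace of $(I-Q)G$ is at most the sum of its singular values, which is at most $\Lambda$ by (5). The minimax theorem therefore yields a single $Q\in\mathcal Q$ with $\gamma((I-Q)S)\le\Lambda$.

Let $L$ be spanned by the eigenvectors of this $Q$ with eigenvalue at least $1/2$. Then $\dim L\le6n$, and $P_{L^\perp}=R(I-Q)$ for some $R$ with $\|R\|_{\rm op}\le2$. Apply (G1). ∎

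**Proof of Proposition 1** For an orthogonal projection $P$, put
$$\theta(P):=\max_{t\in\{1,2,4,\dots,2^J\}}t^2\log N(P\mathcal C,t).$$
Projections do not increase covering numbers, so each logarithm here is at most $n$. In particular, $\theta(I)\le4^Jn$. We show that enlarging the kernel of $P$ by at most $6Jn$ dimensions gives a projection $P'$ with
$$\theta(P')\le\theta(P)/2+cJ^4n. \tag{7}$$
Starting from $I$ and doing this $2J$ times proves the proposition.

Write $\theta=\theta(P)$ and fix $t\in\{2,4,\dots,2^J\}$. Let $\mathcal N$ and $\mathcal N'$ be the sets of centers of minimal covers of $P\mathcal C$ at radii $t/2$ and $2t$. If $|\mathcal N|=1$, then this scale contributes zero to $\theta(P')$ for any further projection $P'$, and we skip it. Otherwise, choose for each $v\in\mathcal N$ a point $v'\in\mathcal N'$ within $2t$ of it, and let
$$S_t:=\{\pm(v-v')/2:v\in\mathcal N\}\subset P\mathcal C.$$
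The elements of $S_t$ have norm at most $t$. With $b:=2\log|\mathcal N|$, we have $\log|S_t|\le b\le2n$ and $t^2b\le8\theta$. Apply Lemma 2 to $P\mathcal C$ and $S_t$ within the range of $P$, obtaining a subspace $L_t$.

Let $P'$ be the orthogonal projection with kernel $\ker P+\sum_tL_t$. By (G1),
$$\gamma(P'S_t)^2\le cJ^2\big(n+\sqrt{n\theta}\big).$$
Every point of $P'\mathcal C$ is within $t/2$ of $P'\mathcal N'+2P'S_t$. Covering $2P'S_t$ at radius $t/2$ by (G2) therefore gives a cover of $P'\mathcal C$ at radius $t$. Its centers can be replaced by their nearest points in the compact convex set $P'\mathcal C$, which does not increase their distance to any point of that set. Thus
$$t^2\log N(P'\mathcal C,t)\le\theta/4+cJ^2\big(n+\sqrt{n\theta}\big)\le\theta/2+cJ^4n.$$
At $t=1$ the left side is at most $n$. This proves (7). ∎

**Proof of Theorem 1 (The Lasso Is Universal)** Put $J:=\lceil\log_2(1/\varepsilon)\rceil$ and $n:=BJ$. The gap $W:=W_\Gamma$ is a seminorm on $H$. For each $y\in H$ with $\|y\|\le1$, fix a version of $y$ and write $\Gamma(y)$ for the report on $(X,y\circ X)\in F_1$. Then
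$$\Gamma(y)=\Gamma(y')\quad\Longrightarrow\quad|\langle h,y-y'\rangle|\le W(h)\ \text{ for all }h\in H. \tag{8}$$
Define the convex symmetric set
$$\mathcal K:=\{h\in H:W(h)+\varepsilon\|h\|\le1/4\}.$$
Its elements have norm at most $1/(4\varepsilon)\le2^J/4$.

*Step 1: Tests.* For each report $\phi$ with $H_\phi:=\{y:\|y\|\le1,\ \Gamma(y)=\phi\}$ nonempty, choose $k_\phi\in\mathcal K$ such that
$$\inf_{y\in H_\phi}\langle k_\phi,y\rangle\ge\sup_{h\in\mathcal K}\inf_{y\in H_\phi}\langle h,y\rangle-\eta/8.$$
Let $T$ be the set of these tests, so that $|T|\le2^B$. Suppose that $r\in H$ satisfies
$$\|r\|\le1,\qquad|\langle k,r\rangle|\le\eta/8\ \text{ for all }k\in T. \tag{9}$$
Let $\phi=\Gamma(r)$. For $h\in\mathcal K$, (8) gives
$$\langle h,r\rangle\le W(h)+\inf_{y\in H_\phi}\langle h,y\rangle\le W(h)+\langle k_\phi,r\rangle+\eta/8\le W(h)+\eta/4.$$
Rescale an arbitrary $h\ne0$ so that $W(h)+\varepsilon\|h\|=1/4$, and apply this to $\pm h$. By homogeneity, (9) implies
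$$|\langle h,r\rangle|\le W(h)+\eta\big(W(h)+\varepsilon\|h\|\big)\quad\text{for all }h\in H.$$
It therefore suffices to construct a short lasso whose residual $r=m_f-\psi_f$ always satisfies (9).

*Step 2: Covering the tests.* Let $\mathcal C:=\operatorname{conv}(T\cup-T)\subset\mathcal K$. Consider a nonempty subset of $\mathcal C$ with diameter at most $t$, and fix a point $v$ in it. Split the subset into at most $2^B$ parts according to the report $\Gamma((k-v)/t)$ at each of its points $k$. If $k$ and $k'$ fall in the same part, then (8) with $h=(k-k')/2\in\mathcal K$ gives
$$\|k-k'\|^2/(2t)\le1/4.$$
So each part has diameter at most $t'$, where $2t'=\sqrt{2t}$.

Start from $\mathcal C$ itself, with $2t=2^J$. After $J$ rounds we have $2t=2^{J/2^J}\le2$, and there are at most $2^{BJ}$ parts. Hence $\log N(\mathcal C,1)\le n$.

*Step 3: Regressors.* Apply Proposition 1 to $\mathcal C$ in the finite-dimensional space $\operatorname{span}T$, obtaining $L$ and $P$. For $0\le j\le J$, let $\mathcal N_j$ be the set of centers of a minimal cover of $P\mathcal C$ at radius $2^j$. By symmetry we can take $\mathcal N_j=\{0\}$ whenever one ball suffices, and we do so. In particular $\mathcal N_J=\{0\}$. Put $\mathcal N_{-1}:=PT$.

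For each $v\in\mathcal N_{j-1}$, choose $v'\in\mathcal N_j$ within $2^j$ of it. Let $\mathcal U_j$ consist of the nonzero differences $v-v'$. Its elements are orthogonal to $L$ and have norm at most $2^j$. By telescoping, each $Pk$ with $k\in T$ is a sum of at most one element from each of $\mathcal U_0,\dots,\mathcal U_J$. Moreover,
$$4^j\log(2|\mathcal U_j|+1)\le cJ^4n. \tag{10}$$
For $j=0$, this follows from $|\mathcal U_0|\le2^B$. For $j\ge1$ with $|\mathcal N_{j-1}|=1$, the set $\mathcal U_j$ is empty. In the remaining case $2|\mathcal U_j|+1\le|\mathcal N_{j-1}|^3$, and (3) applies.

The lasso is specified as follows.

- The penalty is $\lambda:=\eta/(24(J+1))$.
- The controls are an orthonormal basis $e_1,\dots,e_D$ of $L$, each with step $s:=\eta\varepsilon/(2\sqrt D)$. There are none if $D=0$.
- For each $j$, every $u\in\mathcal U_j$ is a candidate with step $\lambda4^{-j}$. A function occurring at several levels is listed once for each.

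*Step 4: Accuracy.* Up to a term that does not depend on the coefficients, (1) equals $\frac12\|m_f-\psi\|^2+\lambda\sum_i|\beta_i|$. Any coefficients that do at least as well as zero therefore satisfy
$$\|r\|\le1,\qquad\|\psi\|\le2,\qquad\lambda\sum_i|\beta_i|\le1/2, \tag{11}$$
where $r=m_f-\psi$. Step 5 shows that only finitely many coefficient vectors satisfy the last two inequalities, so a minimizer exists.

At a minimizer, moving the coefficient of $u\in\mathcal U_j$ by one step in either direction does not lower the criterion. Expanding the square and dividing by the step size gives
$$|\langle u,r\rangle|\le\lambda+\tfrac12\lambda4^{-j}\|u\|^2\le\tfrac32\lambda.$$
The same argument gives $|\langle e_l,r\rangle|\le s/2$, and hence $\|P_Lr\|\le\eta\varepsilon/4$. For $k\in T$, the decomposition $k=P_Lk+Pk$ now yields
$$|\langle k,r\rangle|\le\frac1{4\varepsilon}\cdot\frac{\eta\varepsilon}4+(J+1)\frac32\lambda=\frac\eta8.$$
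Thus (9) holds, and (2) follows from Step 1.

*Step 5: Length.* The candidates are orthogonal to $L$, so (11) gives $|\alpha|=\|P_L\psi\|\le2$. The cubes of side $s$ centered at the possible values of $\alpha$ have disjoint interiors and lie in the ball of radius 3 in $\mathbb R^D$. That ball has volume at most $(3\sqrt{2\pi e/D})^D$. There are therefore at most $(25/(\eta\varepsilon))^D$ possible values of $\alpha$. Since $D\le12J^2n$, the logarithm of this number is at most $cJ^3n/\eta$.

Measured in steps, the coefficients at level $j$ form an integer vector. By (11), its $\ell_1$ norm is at most $q_j:=\lfloor4^j/(2\lambda^2)\rfloor$. Such a vector is a sum of $q_j$ terms, each zero or a signed coordinate vector. There are thus at most $(2|\mathcal U_j|+1)^{q_j}$ of them. By (10), the logarithm of the number of possible values of $\beta$ is at most
$$\sum_{j=0}^Jq_j\log(2|\mathcal U_j|+1)\le(J+1)\,\frac{cJ^4n}{\lambda^2}\le\frac{cJ^7n}{\eta^2}.$$
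Since $n=BJ$, the total length is at most $cBJ^8/\eta^2$. The number of nonzero coefficients is at most $D+\sum_{j:\,\mathcal U_j\ne\emptyset}q_j$, which obeys the same bound. ∎

**Proof of Corollary 1** Two DGPs with the same lasso report have the same fitted model. Applying (2) to both proves (i). For (ii), take an explainer whose length $B_0$ is a sufficiently small multiple of $B/\log^8B$, and apply (i) with $\eta=1$ and $\varepsilon=B_0^{-a}$. ∎

**Proof of Proposition 2** For the upper bound, use the at most $(K+1)2^K$ checklists as candidates, with no controls. Set the penalty and all steps equal to $\lambda=1/(9K)$. As in Step 4 above, every checklist has prediction error at most $3\lambda/2$, and hence gap at most $1/(3K)$. As in Step 5, the length is $O(K/\lambda^2)=O(K^3)$.

For the lower bound, let $\Gamma$ be affine with $d\le2^{K-1}$. Let $n_S(x)$ count the criteria in $S$ that $x$ meets. The $2^K$ functions $\chi_S:=(-1)^{n_S}$ are orthonormal. For $z$ in their span, let $f_z$ have outcome $z(X)$ from enrollment and zero from rejection.

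The linear map $z\mapsto\Gamma(f_z)-\Gamma(f_0)$ has a kernel of dimension at least $2^{K-1}$. The squared norms of the projections of the $\chi_S$ onto this kernel sum to its dimension. So for some $S$, the kernel contains a unit vector $z$ with $\mathbb E[z(X)\chi_S(X)]\ge1/\sqrt2$. Now
$$\chi_S=\mathbf 1\{n_S\ge0\}+2\sum_{k=1}^K(-1)^k\,\mathbf 1\{n_S\ge k\},$$
so $|U(f_z,\pi_{S,k})|\ge1/(\sqrt2(2K+1))$ for some $k$. The DGPs $f_z$ and $f_{-z}$ lie in $F_1$ and have the same report. The gap of that checklist is therefore at least $\sqrt2/(2K+1)>1/(3K)$. ∎

**Proof of Theorem 2 (Networks Identify Exactly the Barron Policies)** A minimizer exists because $\mathcal G$ is compact and the penalty bounds the weights. Let $\ell(h):=\mathbb E[h(X)\cdot(Y-\psi(X))]$. The first-order condition gives $\ell(g_i)=\lambda$ whenever $\beta_i>0$. Hence
$$\lambda\sum_i\beta_i=\ell(\psi)=\mathbb E[\psi(X)\cdot Y]-\mathbb E|\psi(X)|^2\le\mathbb E|Y|^2/4,$$
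which proves the second inequality in (4).

Let $i$ index a smallest weight, and let $g\in\mathcal G$. If $\beta_i=0$, we may place $g$ in that slot with an arbitrarily small weight, so $\ell(g)\le\lambda$. If $\beta_i>0$, replacing $g_i$ by $g$ leaves the penalty unchanged, so
$$0\le-\beta_i\,\ell(g-g_i)+\tfrac12\beta_i^2\,\mathbb E|g(X)-g_i(X)|^2.$$
In both cases $\ell(g)\le\lambda+2\beta_i$. By symmetry, linearity and continuity, $|\ell|\le\lambda+2\beta_i$ on $\overline{\mathcal G}$. This proves (4). Each report thus guarantees a policy of finite Barron norm at least
$$\min_x\pi(x)\cdot\psi(x)-(\lambda+2\beta_i)\|\pi\|_{\mathcal G}>-\infty.$$

Conversely, suppose $\|\pi\|_{\mathcal G}=\infty$, and fix $t>0$. The convex set $t\overline{\mathcal G}$ is compact in the uniform norm by Mazur's theorem, and hence compact in the topology of pointwise convergence. It does not contain $\pi$. Strict separation in the latter topology, followed by rescaling, gives distinct points $x_1,\dots,x_q$ and vectors $a_1,\dots,a_q$ with
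$$\sup_{g\in\mathcal G}\sum_ja_j\cdot g(x_j)<\lambda<\frac1t\sum_ja_j\cdot\pi(x_j).$$

Choose disjoint closed intervals $I_j\subset(0,1)$ of positive length. Let $X$ equal $x_j$ on $I_j$, and extend it continuously onto $\mathcal X$ by space-filling curves with prescribed endpoints (YYZ, Lemma 3). Let $Y=-a_j/\mu_0(I_j)$ on $I_j$, and $Y=0$ elsewhere.

By symmetry of $\mathcal G$, we have $\mathbb E[g(X)\cdot Y]<\lambda$ for every unit $g$. Any network with a positive weight is therefore strictly worse than zero, and the report is empty. But $U((X,Y),\pi)<-\lambda t$. Since $t$ was arbitrary, the empty report does not identify $\pi$. ∎

**Proof of Proposition 3** Take $\mu\in\mathcal M$ with $\mu\ne\mu_0$. For some $q$, the partition of $[0,1]$ into $q$ consecutive intervals of equal length has a cell $I$ with $\mu(I)>1/q$. Otherwise all such cells would have mass $1/q$, forcing $\mu=\mu_0$.

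Let $\zeta:[0,1]\to[0,1]$ be the continuous zigzag that maps the closure of each cell affinely onto $[0,1]$. Under $\mu_0$, $\zeta$ is uniform and independent of $\mathbf 1_I$. Given any $(X,Y)\in F$ and $s>0$, put
$$X':=X\circ\zeta,\qquad Y':=Y\circ\zeta-s\,(\mathbf 1_I-1/q)(1,\dots,1).$$
Then $(X',Y')\in F$ has the same covariate distribution and regression function as $(X,Y)$, and so has the same report. For every policy $\pi$,
$$\mathbb E_\mu[\pi(X')\cdot Y']\le\sup|Y|-s\,(\mu(I)-1/q),$$
which tends to $-\infty$ as $s\to\infty$. ∎
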